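# Sharp thresholds for h-mode depth risk regions and tail expectations under a log-Sobolev inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A depth-based Covariate-Conditional-Tail-Expectation (CCTE) is the mean of a cost over the risk region where the depth of the risk factors is at most $\alpha$. Armaut, Diel and Laloë asked how fast $\alpha$ may decrease with the sample size, and gave sufficient conditions for the $h$-mode depth of a Gaussian vector. We find the exact thresholds for this depth. Consider the laws with log-Sobolev constant at most $\sigma^2$ whose depth distribution satisfies a regularity condition, and put $\beta=h^2/\sigma^2$. Over this class, the risk region can be estimated consistently from $n$ observations if and only if $\sqrt{(1+\beta)\log n}-\sqrt{\log(1/\alpha)}\to\infty$. The critical level $n^{-(1+\beta)}$ is thus polynomially smaller than $1/n$. We determine the minimax rate up to logarithmic factors and show that the plug-in region attains it. For Gaussian factors and bounded costs, the CCTE itself stops at the reciprocal exponent, $n^{-1/(1+\beta)}$, and we give necessary and sufficient conditions on both sample sizes for the uniform consistency of its plug-in estimator.

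## 1. Introduction

Capital requirements in finance and insurance often rest on the conditional tail expectation, the mean of a loss beyond one of its high quantiles. When a cost $Y$ is driven by a vector $X\in\mathbb R^d$ of risk factors, the tail has to be replaced by a region of $\mathbb R^d$. Di Bernardino, Laloë and Servien [13] used level sets of the distribution function. To avoid favouring any direction, Armaut, Diel and Laloë [2] used a depth $D$ and defined
$$\mathrm{CCTE}_{D,\alpha}(Y,X)=\mathbb E[Y\mid D(X,P_X)\le\alpha].$$
Their estimator learns the region from a first sample of size $n_1$ and averages the costs of a second sample of size $n_2$ over it.

In [3], the same authors let $\alpha\to0$ and ask for the lowest level that can be reached. Their main multivariate example is the $h$-mode depth of Cuevas, Febrero and Fraiman [12] under a law $\mathcal N(m,\Sigma)$. For bounded costs, their Corollary 3.7 gives consistency when
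$$n_1\gg\alpha^{-2}\log(1/\alpha),\qquad n_2\gg\alpha^{-2(1+\bar\beta)},\qquad \bar\beta=h^2/\lambda_{\min}(\Sigma).$$
They leave open the behaviour of the distribution of the depth under an unknown law.

We determine how far these conditions can be relaxed. With $\beta=h^2/\lambda_{\max}(\Sigma)$, the true thresholds are
$$n_1=\alpha^{-1/(1+\beta)+o(1)},\qquad n_2=\alpha^{-(1+\beta)+o(1)}.$$
The first exponent is smaller than one. In particular, $n$ observations locate a risk region of probability nearly $n^{-(1+\beta)^2}$ with vanishing relative error, although the region typically contains none of them and no tail model is fitted. For a centred isotropic Gaussian the explanation is simple: the depth of a distant point $x$ is produced by the mass near $x/(1+\beta)$, which is observed much sooner.

Our upper bounds on the estimation error replace Gaussianity by a log-Sobolev inequality, together with a regularity condition when regions are estimated. Their constants involve the dimension only through these assumptions. We match the bounds, up to logarithmic factors, by lower bounds for all estimators at strongly log-concave perturbations of any nondegenerate Gaussian law. We also bound the distribution of the depth, with the sharp exponent, under every log-Sobolev law.

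Uniform root-$n$ consistency of the $h$-mode depth is known [16], but absolute error bounds of that order say nothing below $\alpha=n^{-1/2}$. He and Einmahl [15] reach halfspace depth regions beyond the data by extrapolating under regular variation. The passage from a failing law of large numbers to stable and then Gaussian fluctuations is known for sums of random exponentials [7], and Biroli and Mézard [8] describe it for kernel estimators in large dimension. Chatterjee and Diaconis [11] relate the first transition to a relative entropy. These works concern the empirical mean under a given law. Our contribution is the minimax analysis over a nonparametric class and its consequences for risk regions and the CCTE. The moment inequality that we use is the quadratic case of a theorem of Bobkov, Gentil and Ledoux [10], and we prove it by Herbst's argument as in [1].

Section 2 fixes the notations and Section 3 states the results. Section 4 gives a numerical comparison with [3], and Section 5 concludes. Proofs are gathered in Section 6 and Gaussian computations in Appendix A.

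## 2. Notations

We write $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$, $a_+=a\vee0$, and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\alpha$ or on the sample sizes. We write $a\asymp b$ when $ca\le b\le Ca$.

Fix $h>0$. For $X$ with law $P$, the $h$-mode depth, the risk region and its probability are
$$D_P(x)=\frac{1}{h\sqrt{2\pi}}\,\mathbb E\,e^{-|x-X|^2/(2h^2)},\qquad \mathcal L_P=\{D_P\le\alpha\},\qquad F_P(\alpha)=P(\mathcal L_P).$$
We abbreviate $F_P(\alpha)$ to $F_P$ or $F$. We put $\ell=-\log(h\sqrt{2\pi}\,\alpha)$ and always assume $\ell\ge1$. The loss of a set $A$ as an estimate of the region is
$$\mathrm{err}_P(A)=1\wedge\frac{P(A\,\Delta\,\mathcal L_P)}{P(\mathcal L_P)}.$$

Let $D_n$ be the depth with respect to the empirical measure of an i.i.d. $n$-sample from $P$, and let $\mathcal L_n=\{D_n\le\alpha\}$. Write $\theta=\mathbb E[Y\mid X\in\mathcal L_P]$ for the CCTE. Given a second, independent sample $(Y_i,X_i)_{i\le n_2}$, the estimator of [2, 3] is
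$$\hat\theta=\frac{\sum_{i\le n_2}Y_i\mathbf 1\{X_i\in\mathcal L_{n_1}\}}{\sum_{i\le n_2}\mathbf 1\{X_i\in\mathcal L_{n_1}\}},\qquad 0/0=0.$$
Limits are taken as $\alpha\to0$, the sample sizes being functions of $\alpha$.

## 3. Sharp rates for low levels

### 3.1. General setting

**Assumption (LS).** For every smooth bounded $f$ with bounded gradient,
$$\mathbb E_P[f^2\log f^2]-\mathbb E_P[f^2]\log\mathbb E_P[f^2]\le2\sigma^2\,\mathbb E_P|\nabla f|^2.$$

This holds for every density $e^{-V}$ such that $V(x)-|x|^2/(2\sigma^2)$ is convex. In particular, it holds for $\mathcal N(m,\Sigma)$ with $\sigma^2=\lambda_{\max}(\Sigma)$. Up to a change of $\sigma$, it is preserved by Lipschitz maps and by bounded perturbations of $V$. It implies $\mathrm{Cov}(X)\preceq\sigma^2I$ and, for each coordinate, $\mathbb P(|X_j-\mathbb EX_j|>t)\le2e^{-t^2/(2\sigma^2)}$. See [5, Chapter 5] and [6] for these facts.

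**Assumption (H1).** $F_P(\alpha)>0$, and $|\log(F_P(t)/F_P(\alpha))|\le M|\log(t/\alpha)|$ for all $t\ge\alpha/2$.

This plays the role of the smoothness condition (H0)(ii) of [3]. Gaussian laws satisfy it for small $\alpha$ (Proposition A.2).

Put $\beta=h^2/\sigma^2$. Our rates are governed by
$$\Psi=\Psi(n,\alpha)=\max_{1\le p\le2}\,(p-1)\Big(\frac{\log n}{p}-\frac{\ell}{p+\beta}\Big).\tag{3.1}$$
With $s=(\log n)/\ell$, the derivative in $p$ has the sign of $s-(1+\beta)p^2/(p+\beta)^2$. Hence $\Psi=\ell\,\psi(s)$, where
$$\psi(s)=\begin{cases}0,& s\le\frac1{1+\beta},\\[2pt] \frac1\beta\big(\sqrt{(1+\beta)s}-1\big)^2,&\frac1{1+\beta}\le s\le\frac{4(1+\beta)}{(2+\beta)^2},\\[2pt] \frac s2-\frac1{2+\beta},& s\ge\frac{4(1+\beta)}{(2+\beta)^2}.\end{cases}\tag{3.2}$$
In the last regime, $e^{-\Psi}\asymp n^{-1/2}\alpha^{-1/(2+\beta)}$. By (3.2), $\Psi\to\infty$ if and only if
$$\sqrt{(1+\beta)\log n}-\sqrt{\log(1/\alpha)}\to\infty.\tag{3.3}$$

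**Theorem 3.1.** *Let $P$ satisfy (LS) and let $n\ge1$.*

*(i) If $D_P(x)\ge\alpha$, then $\mathbb E\,|D_n(x)/D_P(x)-1|\le4e^{-\Psi}$.*

*(ii) If (H1) also holds, then $\mathbb E\,\mathrm{err}_P(\mathcal L_n)\le C(1+\Psi)e^{-\Psi}$, where $C$ depends only on $\beta$ and $M$.*

*(iii) $F_P(\alpha)\le C\ell^de^{-(1+\beta)\ell}$, where $C$ depends only on $\beta$ and $d$.*

The exponent in (iii) is attained by every nondegenerate Gaussian law with $\lambda_{\max}(\Sigma)=\sigma^2$. Indeed, if this eigenvalue has multiplicity $r$, Proposition A.1 gives
$$F_P(\alpha)\asymp\ell^{r/2-1}e^{-(1+\beta)\ell}.\tag{3.4}$$

### 3.2. Lower bounds for depths and risk regions

Fix a nondegenerate Gaussian law $P=\mathcal N(m,\Sigma)$ and let $\sigma^2=\lambda_{\max}(\Sigma)$. Let $\mathcal Q(P)$ be the family of laws $Q$ given by
$$\frac{dQ}{dP}(z)\propto\exp\Big(-\eta\Big(\frac{|z-m|}{\sigma}-b\Big)_+\Big),\qquad0\le\eta\le1,\quad b\ge0.\tag{3.5}$$
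It contains $P$. By Proposition A.2, its members satisfy (LS) with the same $\sigma$, and (H1) with a common $M$ for all small $\alpha$.

**Theorem 3.2.** *There are $\kappa,c,\alpha_0>0$, depending only on $\Sigma$ and $h$, such that the following holds for all $\alpha\le\alpha_0$ and $n\ge1$, with*
$$\varepsilon=\varepsilon(n,\alpha)=(2+\Psi)^{-\kappa}e^{-\Psi}.$$

*(i) For every region estimator $\hat A$ based on $n$ observations, there is $Q\in\mathcal Q(P)$ under which $\mathrm{err}_Q(\hat A)\ge c\varepsilon$ with probability at least $1/3$.*

*(ii) For every depth estimator $\hat D$ based on $n$ observations, there are $Q\in\mathcal Q(P)$ and $x$ with $D_Q(x)\ge\alpha$ such that, under $Q$, $|\hat D(x)/D_Q(x)-1|\ge c\varepsilon$ with probability at least $1/3$.*

Taking $\Sigma=\sigma^2I$ and combining the two theorems gives the minimax rate.

**Corollary 3.3.** *Fix $d,h,\sigma$ and a sufficiently large $M$. Let $\mathcal R=\inf_{\hat A}\sup_P\mathbb E\,\mathrm{err}_P(\hat A)$, the supremum being over laws on $\mathbb R^d$ that satisfy (LS) and (H1). For small $\alpha$ and all $n$,*
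$$c\,(2+\Psi)^{-\kappa}e^{-\Psi}\le\mathcal R\le C(1+\Psi)e^{-\Psi}.$$
*In particular, $\mathcal R\to0$ if and only if (3.3) holds.*

A bound on the tails cannot replace (LS). It leads to a different threshold, which can also be computed.

**Proposition 3.4.** *Let $s_*=1$ if $\beta\le1$ and $s_*=4\beta/(1+\beta)^2$ if $\beta>1$. Let $n=\alpha^{-s+o(1)}$. Consider all pairs $(P,x)$ with $\mathbb E_P\,e^{|X|^2/(2\sigma^2)}\le2$ and $D_P(x)\ge\alpha$. If $s>s_*$, then $D_n(x)/D_P(x)\to1$ in probability, uniformly over these pairs. If $s<s_*$, no estimator has this property.*

Note that $s_*>1/(1+\beta)$ for every $\beta$. A transition at $\sigma=h$ also occurs for the smoothed empirical Wasserstein distance [9].

### 3.3. The CCTE

As in [3], fix $\gamma\in[1/2,1]$. A cost is *admissible* if $\|Y\|_{L^{1/(1-\gamma)}}\le1$. For $\gamma=1$ this means $|Y|\le1$.

**Theorem 3.5.** *Let $F=F_P(\alpha)>0$.*

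*(i) Under (LS) and (H1), every admissible cost satisfies*
$$\mathbb E\big[1\wedge F^{1-\gamma}|\hat\theta-\theta|\big]\le C(n_2F)^{-1/2}+C\big((1+\Psi)e^{-\Psi}\big)^\gamma,$$
*where $\Psi=\Psi(n_1,\alpha)$ and $C$ depends only on $\beta$ and $M$.*

*(ii) For any $P$ and any estimator of $\theta$ based on the two samples, some admissible cost produces an error of at least $\frac14F^{\gamma-1}\big(1\wedge(n_2F)^{-1/2}\big)$ with probability at least $1/3$.*

*Now let $P$ be Gaussian as in Section 3.2, let $\alpha$ be small, and put*
$$v(n)=F^{\gamma-1}\Big[\big(1\wedge(n_2F)^{-1/2}\big)\vee\varepsilon(n,\alpha)^\gamma\Big].$$

*(iii) With $X\sim P$, some admissible cost gives $\mathbb P\big(|\hat\theta-\theta|\ge c\,v(n_1)\big)\ge c$.*

*(iv) For any estimator based on the two samples, there are $Q\in\mathcal Q(P)$ with $F_Q\asymp F$ and an admissible cost such that, with $X\sim Q$, the error is at least $c\,v(n_1+n_2)$ with probability at least $1/3$.*

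By (iii), both terms in (i) are present in the Gaussian model itself. Moreover, $\Psi(2n,\alpha)\le\Psi(n,\alpha)+\frac12\log2$. So when $n_1\ge n_2$, part (iv) shows that $\hat\theta$ is minimax, up to a logarithmic factor in the second term, over the laws $Q$ that satisfy (LS), (H1) and $F_Q\ge cF$.

Parts (i) and (iii), Markov's inequality and (3.4) give the sharp form of Corollary 3.7 of [3]. Below, "consistent" means that $\hat\theta-\theta\to0$ in probability, uniformly over admissible costs.

**Corollary 3.6.** *Let $X\sim\mathcal N(m,\Sigma)$ be nondegenerate, let $\beta=h^2/\lambda_{\max}(\Sigma)$, and let $r$ be the multiplicity of $\lambda_{\max}(\Sigma)$.*

*(i) For $\gamma=1$, $\hat\theta$ is consistent if and only if*
$$\sqrt{(1+\beta)\log n_1}-\sqrt{\log(1/\alpha)}\to\infty\quad\text{and}\quad n_2\,\alpha^{1+\beta}\big(\log(1/\alpha)\big)^{r/2-1}\to\infty.$$

*(ii) For $\gamma\in[1/2,1]$, let $n_i=\alpha^{-s_i+o(1)}$ and*
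$$s_1^*=\inf\{s:\gamma\psi(s)>(1+\beta)(1-\gamma)\},\qquad s_2^*=(1+\beta)(3-2\gamma).$$
*Then $\hat\theta$ is consistent if $s_1>s_1^*$ and $s_2>s_2^*$. It is not consistent if $s_1<s_1^*$ or $s_2<s_2^*$.*

**Remark 3.7.** The obstruction on $n_2$ is not special to Gaussian laws or to $\hat\theta$. Let $P$ be any law satisfying (LS) with $F_P(\alpha)>0$. By Theorems 3.1(iii) and 3.5(ii), no estimator is consistent over bounded costs unless $n_2\alpha^{1+\beta}\ell^d\to\infty$.

## 4. Numerical comparison

The Gaussian setting S1 of [3] has $h=1$ and covariance eigenvalues $4.5\pm\sqrt{0.5}$, so that $\beta\approx0.192$ and $\bar\beta\approx0.264$. The table lists the exponents $s$ in $n=\alpha^{-s}$, computed from the formulas.

| Costs | Sample | Sufficient in [3] | Exact threshold |
|---|---|---|---|
| bounded | $n_1$ | 2 | 0.839 |
| bounded | $n_2$ | 2.527 | 1.192 |
| square integrable | $n_1$ | 4.527 | 3.296 |
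| square integrable | $n_2$ | 3.791 | 2.384 |

## 5. Conclusion

For the $h$-mode depth of Gaussian factors, the question of the lowest reachable level has two answers. The plug-in region is accurate down to $n^{-(1+\beta)+o(1)}$, while the mean of a bounded cost over that region can be estimated only down to $n^{-1/(1+\beta)+o(1)}$. No other estimator improves either exponent over the class defined by (LS) and (H1). We have not determined the exact logarithmic factor in Corollary 3.3, and our arguments rely on the Gaussian form of the kernel.

## 6. Proofs

By rescaling we take $h=1$, so that $\beta=1/\sigma^2$. We also drop the factor $1/\sqrt{2\pi}$ from the depth and from the level. Thus
$$k_x(z)=e^{-|x-z|^2/2},\qquad D_P(x)=\mathbb E\,k_x(X),\qquad\alpha=e^{-\ell}.$$
We write $U_P=-\log D_P$ and $W=k_x(X)/D_P(x)$, so that $\mathbb EW=1$.

**Lemma 6.1.** *Under (LS), $\mathbb E\,k_x(X)^p\le D_P(x)^{p(1+\beta)/(p+\beta)}$ for all $x$ and all $p\ge1$.*

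*Proof.* Let $\Lambda(p)=-\log\mathbb E\,k_x(X)^p$. Apply (LS) to $f=k_x^{p/2}$, for which $|\nabla f(z)|^2=\frac{p^2}4|x-z|^2f(z)^2$, and divide by $\mathbb Ef^2$. This gives
$$\Lambda-p\Lambda'\le p^2\Lambda'/\beta,$$
which says that $(p+\beta)\Lambda(p)/p$ is nondecreasing. Compare its values at $p$ and at $1$. ∎

*Proof of Theorem 3.1.* Write $D=D_P$ and $\rho=e^{-\Psi}$, and let $p$ attain the maximum in (3.1). Then $\rho=n^{1/p-1}\alpha^{-(p-1)/(p+\beta)}$.

(i) The von Bahr–Esseen inequality [4] states that $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$ for independent centred variables and $1\le p\le2$. With Lemma 6.1 it gives
$$\mathbb E|D_n(x)-D(x)|\le4n^{1/p-1}D(x)^{(1+\beta)/(p+\beta)}.\tag{6.1}$$
Divide by $D(x)$ and use $D(x)\ge\alpha$.

(ii) The loss is at most one, so we may assume $\rho\le1/4$. Let $\pi(x)=\mathbb P(x\in\mathcal L_n\Delta\mathcal L_P)$. By Fubini's theorem it suffices to show that $\int\pi\,dP\le CF\rho(1+\Psi)$.

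First suppose that $D(x)\le2\alpha$, and put $t(x)=|D(x)/\alpha-1|\in[0,1]$. The right side of (6.1) is at most $8\alpha\rho$, so $\pi(x)\le1\wedge(8\rho/t(x))$. By (H1), $P(t\le y)\le CFy$ for $0<y\le1$. Therefore
$$\int_{\{D\le2\alpha\}}\pi\,dP\le CF\int_0^1\Big(1\wedge\frac{8\rho}y\Big)dy\le CF\rho(1+\Psi).$$

Next suppose that $2^j\alpha<D(x)\le2^{j+1}\alpha$ with $j\ge1$, and put $y_j=\rho\,2^{-j/(1+\beta)}$. By Lemma 6.1 and the inequality $p/(p+\beta)\ge1/(1+\beta)$,
$$\mathbb E(W-ny_j)_+\le(ny_j)^{1-p}\,\mathbb EW^p\le y_j^{1-p}\rho^p\,2^{-j(p-1)/(1+\beta)}=\rho.$$
So $W\wedge ny_j$ takes values in $[0,ny_j]$ and has mean at least $3/4$. If $x$ is misclassified, the empirical mean of this variable is at most $1/2$. The multiplicative Chernoff bound gives $\pi(x)\le e^{-1/(24y_j)}$. By (H1),
$$\int_{\{D>2\alpha\}}\pi\,dP\le F\sum_{j\ge1}2^{M(j+1)}\exp\Big(-\frac{2^{j/(1+\beta)}}{24\rho}\Big)\le CF\rho.$$

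(iii) For $x\in\mathcal L_P$, Lemma 6.1 with exponent $\ell$ gives
$$\mathbb P\big(|X-x|\le\ell^{-1/2}\big)\le e^{1/2}\exp\Big(-\frac{(1+\beta)\ell^2}{\ell+\beta}\Big)\le Ce^{-(1+\beta)\ell}.$$
By the tail bound implied by (LS), the mass outside the cube with centre $\mathbb EX$ and half-side $\sqrt{2(1+\beta)\ell/\beta}$ is at most $2de^{-(1+\beta)\ell}$. Divide this cube into at most $C\ell^d$ cubes of diameter at most $\ell^{-1/2}$, and apply the last display to each one that meets $\mathcal L_P$. ∎

The lower bounds rest on the following construction, which is proved at the end of this section.

**Lemma 6.2.** *Let $P$ be a nondegenerate Gaussian law. If $\kappa$ is large enough, then for all small $\alpha$ and all $n\ge1$ there are $Q\in\mathcal Q(P)$ and a Borel set $S$ with the following properties, where $\varepsilon=\varepsilon(n,\alpha)$.*

*(a) The total variation distance between $P^{\otimes n}$ and $Q^{\otimes n}$ is at most $C\ell^{-1/2}$.*

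*(b) On $S$ we have $D_P>\alpha$ and $e^{-\sqrt d}\alpha\le D_Q\le e^{-\varepsilon}\alpha$. In particular, $S\subset\mathcal L_Q\setminus\mathcal L_P$.*

*(c) $P(S)\ge c\varepsilon F_P$, and $cF_Q/F_P\le dQ/dP\le2$ on $S$.*

*(d) If $nF_P\ge1$, then $F_Q\asymp F_P$.*

We use Le Cam's two-point argument in the following form. Suppose that two laws of the data are within $1/3$ in total variation, and that every decision has loss at least $\delta$ under one of them. Then every estimator has loss at least $\delta$ with probability at least $1/3$ under one of them.

*Proof of Theorem 3.2.* (i) By (b) and (c), every Borel set $A$ satisfies
$$\frac{P(A\Delta\mathcal L_P)}{F_P}+\frac{Q(A\Delta\mathcal L_Q)}{F_Q}\ge\frac{P(S\cap A)+cP(S\setminus A)}{F_P}\ge c\varepsilon.$$
The claim follows from (a).

(ii) Apply Lemma 6.2 at level $\alpha'=e^{\sqrt d}\alpha$. By (3.1), $|\Psi(n,\alpha')-\Psi(n,\alpha)|\le\sqrt d$, so $\varepsilon(n,\alpha')\ge c\varepsilon$. Any $x\in S$ then satisfies $D_Q(x)\ge\alpha$ and $D_P(x)\ge e^{c\varepsilon}D_Q(x)$. Every real number has relative error at least a constant times $\varepsilon$ for one of these two values, and we conclude by (a). ∎

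*Proof of Proposition 3.4.* The variance of $D_n(x)/D_P(x)$ is at most $\mathbb EW^2/n$. Since $k_x\le1$, we have $\mathbb EW^2\le1/\alpha$. This proves the upper bound for $\beta\le1$.

For $\beta>1$, put $q=2\beta/(\beta-1)>2$. The inequality $q|x-z|^2+\beta|z|^2\ge\frac{2\beta}{1+\beta}|x|^2$ gives
$$\mathbb E\,k_x(X)^q\le2e^{-\beta|x|^2/(1+\beta)}.$$
By Jensen's inequality, $U:=U_P(x)\le(|x|+C)^2/2$, so $|x|^2/2\ge U-C\sqrt U$. Note that $q-\frac{2\beta}{1+\beta}=(q-1)s_*$ and $U\le\ell$. Hölder's inequality for the probability measure $W\,dP$ now yields
$$\mathbb EW^2\le(\mathbb EW^q)^{1/(q-1)}\le2e^{s_*\ell+C\sqrt\ell},$$
which proves the upper bound.

For the lower bound, take $|x|=\sqrt{2\ell}$, $z=\big(1\wedge\frac2{1+\beta}\big)x$ and $w=\alpha^{s_*}$. The laws $\delta_0$ and $(1-w)\delta_0+w\delta_z$ satisfy the moment condition, because $\beta|z|^2/2\le s_*\ell$. Their depths at $x$ are $\alpha$ and $(2-w)\alpha$. Their $n$-fold products are within $nw$ in total variation, and $nw\to0$ if $s<s_*$. ∎

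*Proof of Theorem 3.5.* (i) Condition on the first sample, and put $\delta=P(\mathcal L_{n_1}\Delta\mathcal L_P)/F$ and $\hat F=P(\mathcal L_{n_1})$. Suppose that $\delta\le1/2$, so that $\hat F\ge F/2$, and let $\bar\theta$ be the mean of $Y$ over $\mathcal L_{n_1}$. Hölder's inequality gives $|\theta|\le F^{\gamma-1}$ and
$$|\bar\theta-\theta|\le\frac{(\delta F)^\gamma+|\theta|\,\delta F}{\hat F}\le4\delta^\gamma F^{\gamma-1}.$$
It also gives $\mathbb E[Y^2\mid X\in\mathcal L_{n_1}]\le\hat F^{2\gamma-2}$. Let $N\sim\mathrm{Bin}(n_2,\hat F)$ be the denominator of $\hat\theta$. Conditioning on $N$, we get
$$\mathbb E(\hat\theta-\bar\theta)^2\le\hat F^{2\gamma-2}\,\mathbb E\frac1{N\vee1}\le\frac{2\hat F^{2\gamma-2}}{n_2\hat F}.$$
So the conditional expected loss is at most $C(n_2F)^{-1/2}+4(1\wedge\delta)^\gamma$. This bound holds trivially when $\delta>1/2$. Conclude by Jensen's inequality and Theorem 3.1(ii).

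(ii) Let $t=\frac14\big(1\wedge(n_2F)^{-1/2}\big)$ and $Y=F^{\gamma-1}\xi\,\mathbf 1\{X\in\mathcal L_P\}$, where $\xi\in\{-1,1\}$ is independent of $X$ and has mean $t$ or $-t$. Both costs are admissible, and $\theta=\pm tF^{\gamma-1}$. The Kullback–Leibler divergence between the two laws of the data is
$$n_2F\,t\log\frac{1+t}{1-t}\le3n_2Ft^2\le\frac3{16}.$$
By Pinsker's inequality, they are within $1/3$ in total variation.

(iii) Let $K$ be a large constant. If $n_2\varepsilon F\le K$, where $\varepsilon=\varepsilon(n_1,\alpha)$, then $\varepsilon^\gamma\le\varepsilon^{1/2}\le1\wedge\sqrt{K/(n_2F)}$ and (ii) suffices. So assume $n_2\varepsilon F>K$, and apply Lemma 6.2 with $n=n_1$.

Feige's inequality [14] states that independent nonnegative variables $\xi_1,\dots,\xi_n$ with mean one satisfy
$$\mathbb P\Big(\sum\xi_i<n+\delta\Big)\ge\frac1{13}\wedge\frac\delta{1+\delta}\qquad\text{for every }\delta>0.$$
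Apply it under $Q$ with $\delta=n\varepsilon$, which is bounded below because $\Psi\le\frac12\log n$. For each $x\in S$, with probability at least $c$, we obtain $D_n(x)<(1+\varepsilon)D_Q(x)\le\alpha$. By (a), $x\in\mathcal L_n$ also has probability at least $c$ under $P$ when $\alpha$ is small.

Hence $\mathbb E\,P(S\cap\mathcal L_n)\ge cP(S)$ under $P$. For some $c_1>0$, the event
$$\mathcal E=\{P(S\cap\mathcal L_n)\ge c_1P(S)\}$$
therefore has probability at least $c_1$. On $\mathcal E$, the numbers of points of the second sample in $S\cap\mathcal L_n$, in $\mathcal L_n$ and in $\mathcal L_P$ have conditional means at least $cK$. For large $K$, Chebyshev's inequality shows that all three are within a factor $2$ of their means with conditional probability at least $1/2$. When this happens, there are two cases.

- If $P(\mathcal L_n)\le8F$, the cost $Y=P(S)^{\gamma-1}\mathbf 1_S(X)$ gives $\theta=0$ and $\hat\theta\ge cP(S)^\gamma/F\ge c\varepsilon^\gamma F^{\gamma-1}$.
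- If $P(\mathcal L_n)>8F$, the cost $Y=F^{\gamma-1}\mathbf 1_{\mathcal L_P}(X)$ gives $\theta=F^{\gamma-1}$ and $\hat\theta\le\theta/2$.

Both costs are admissible and do not depend on the data. One of the two cases occurs with probability at least $c_1/4$. Together with (ii), this proves (iii).

(iv) If the first term in the maximum defining $v(n_1+n_2)$ is the larger, use (ii) with $Q=P$. Otherwise $n_2F\ge1$. Apply Lemma 6.2 with $n=n_1+n_2$, so that $F_Q\asymp F$ by (d). The cost $Y=\frac12P(S)^{\gamma-1}\mathbf 1_S(X)$ is admissible under both $P$ and $Q$, by (c). Its CCTE is $0$ under $P$, and under $Q$ it is
$$\tfrac12P(S)^{\gamma-1}\,\frac{Q(S)}{F_Q}\ge c\,\frac{P(S)^\gamma}{F}\ge c\,\varepsilon^\gamma F^{\gamma-1}.$$
The data are the same function of $n$ independent copies of $X$ under both laws, so (a) concludes the proof. ∎

*Proof of Lemma 6.2.* Take $m=0$. We use the decomposition $x=x'+x''$ and the function $H$ of Appendix A.

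*Step 1: choice of $Q$.* Put
$$a=\sqrt{\frac{2\ell}{1+\beta}},\qquad\tau^2=\frac\beta{1+\beta}.$$
Let $b_*$ be the point of the interval $\big[a,\frac{2(1+\beta)}{2+\beta}a\big]$ nearest to $\sqrt{2\log n}$, and set
$$w_*=b_*-a,\qquad\eta^2=1\wedge\frac{e^{b_*^2/2}}n,\qquad b^2=b_*^2+2d\log\ell.$$
In each of the three cases of (3.2), substitution gives
$$e^{-\Psi}=\eta\,e^{-w_*^2/(2\tau^2)}.\tag{6.2}$$
Let $\varphi(z)=(|z|/\sigma-b)_+$, $\zeta=\mathbb E_Pe^{-\eta\varphi}$ and $dQ=\zeta^{-1}e^{-\eta\varphi}dP$.

Under $P$, the variable $|X|/\sigma$ is stochastically dominated by the norm of a standard Gaussian vector. Hence
$$\mathbb E_P[\varphi+\varphi^2]\le Cb^{d-1}e^{-b^2/2}\le C\ell^{-1}e^{-b_*^2/2}.\tag{6.3}$$
Thus $\zeta\ge1/2$ for small $\alpha$, which gives $dQ/dP\le2$. Also,
$$\chi^2(Q,P)\le4\eta^2\,\mathbb E_P\varphi^2\le\frac C{n\ell}.$$
The total variation distance in (a) is at most $\frac12\sqrt{(1+\chi^2(Q,P))^n-1}$, so (a) follows.

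*Step 2: the depth decreases near the boundary.* The tilted law $P_x=k_xP/D_P(x)$ is $\mathcal N(\Gamma x,\Gamma)$, where $\Gamma=\Sigma(I+\Sigma)^{-1}$. We have
$$\frac{D_Q(x)}{D_P(x)}=\zeta^{-1}\,\mathbb E_{P_x}e^{-\eta\varphi}.\tag{6.4}$$
Let $T=\{x:|U_P(x)-\ell|\le1,\ |x''|\le1\}$. For $x\in T$ we have $|x'|^2=2(1+\sigma^2)\ell+O(1)$. So if $Z\sim P_x$, the variable $G=\langle Z,x'\rangle/(\sigma|x'|)$ is Gaussian with mean $a+O(\ell^{-1/2})$ and variance $\tau^2$. Moreover, $\varphi(Z)\ge(G-b)_+$.

Put $w=b-a$, so that $0\le w\le C\sqrt\ell$. We use $1-e^{-\eta\varphi}\ge\frac\eta2(1\wedge\varphi)$ and the bound $\mathbb P(\mathcal N(0,1)\ge y)\ge ce^{-y^2/2}/(1+y)$ for $y\ge0$. They give
$$\mathbb E_{P_x}[1-e^{-\eta\varphi}]\ge\frac\eta{2(1+w)}\,\mathbb P\Big(G\ge b+\frac1{1+w}\Big)\ge\frac{c\,\eta}{(1+w)^2}\,e^{-w^2/(2\tau^2)}.$$
Now $0\le w-w_*\le C\ell^{-1/2}\log\ell$. Since $w_*\le C\sqrt\ell$, concavity of the logarithm gives $w_*\ell^{-1/2}\log\ell\le C\log(1+w_*)$. Hence $w^2\le w_*^2+C\log(2+w_*)$, and for a suitable constant $C_1$,
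$$\mathbb E_{P_x}[1-e^{-\eta\varphi}]\ge g:=\eta\,(2+w_*)^{-C_1}e^{-w_*^2/(2\tau^2)}.$$

It remains to control the normalisation. The function $y\mapsto y^2/2-(y-a)^2/(2\tau^2)$ increases on $[a,(1+\beta)a]$, an interval that contains $b_*$. So
$$\frac{b_*^2}2-\frac{w_*^2}{2\tau^2}\ge\frac{\ell}{1+\beta}.$$
By (6.3), $1-\zeta\le\eta\,\mathbb E_P\varphi\le g/2$ for small $\alpha$, uniformly in $n$.

By (6.2), $w_*^2\le2\tau^2\Psi$, and $g\ge4\varepsilon$ if $\kappa$ is large enough. Then (6.4) gives
$$\frac{D_Q}{D_P}\le\frac{1-g}{1-g/2}\le1-\frac g2\le e^{-2\varepsilon}\qquad\text{on }T.\tag{6.5}$$

*Step 3: the decrease is bounded.* If $U_P(x)\le\ell$, then diagonalising $\Sigma$ shows that
$$\frac{|\Gamma x|^2}{\sigma^2}\le\frac{\sigma^2}{1+\sigma^2}\,\langle x,(I+\Sigma)^{-1}x\rangle\le a^2\le b^2.$$
Hence $\mathbb E_{P_x}\varphi\le\mathbb E|Z-\Gamma x|/\sigma\le\sqrt d$. By (6.4) and Jensen's inequality,
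$$D_Q\ge e^{-\sqrt d}D_P\qquad\text{on }\{U_P\le\ell\}.\tag{6.6}$$
Define
$$S=\{x:\ell-\varepsilon\le U_P(x)<\ell,\ |x''|\le1\}\subset T.$$
Then (b) follows from (6.5) and (6.6), and $P(S)\ge c\varepsilon F_P$ by Proposition A.1.

*Step 4: comparison of the tail masses.* Let $R=\sqrt{2(1+\sigma^2)\ell}=(1+\beta)\sigma a$ and $\varphi_0=R/\sigma-b$, which is positive for small $\alpha$. On $S$ we have $|x|\le R$, so $dQ/dP\ge\zeta^{-1}e^{-\eta\varphi_0}$.

By (6.6), $\mathcal L_Q\subset\{U_P\ge\ell-\sqrt d\}$. On the latter set, $|x'|^2\ge R^2-C(1+H)$. So $|x|\ge R-C(1+H)/R$, and $\varphi\ge\varphi_0-C(1+H)/\sqrt\ell$. For small $\alpha$, Proposition A.1 therefore gives
$$F_Q\le\zeta^{-1}e^{-\eta\varphi_0}\,\mathbb E_P\Big[e^{C(1+H)/\sqrt\ell}\,\mathbf 1\{U_P\ge\ell-\sqrt d\}\Big]\le C\zeta^{-1}e^{-\eta\varphi_0}F_P.$$
This completes (c) and shows that $F_Q\le CF_P$.

Finally, suppose that $nF_P\ge1$. Then $\log n\ge(1+\beta)\ell-C\log\ell$, whereas $b_*^2/2\le4(1+\beta)\ell/(2+\beta)^2$. Thus $\eta\le e^{-c\ell}$. Since $\varphi\le C\sqrt\ell$ on $T$, we get $dQ/dP\ge1/2$ there. By (6.5), the set $T\cap\{U_P\ge\ell\}$ lies in $\mathcal L_Q$, and its $P$-measure is at least $cF_P$ by Proposition A.1. This proves (d). ∎

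## Appendix A. The h-mode depth of Gaussian laws and their perturbations

We keep the normalisation of Section 6. Let $P=\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\sigma^2=\lambda_1=\dots=\lambda_r>\lambda_{r+1}\ge\dots\ge\lambda_d>0$. Write $x=x'+x''$, where $x'$ is the projection on the top eigenspace. In an eigenbasis, a Gaussian integration gives
$$U_P(x)=u_0+\frac{|x'|^2}{2(1+\sigma^2)}+H(x),$$
where
$$u_0=\tfrac12\log\det(I+\Sigma),\qquad H(x)=\sum_{i>r}\frac{x_i^2}{2(1+\lambda_i)}.$$

**Proposition A.1.** *Let $\mu(u)=u^{r/2-1}e^{-(1+\beta)u}$. There is $s_0>0$ such that, for large $u$ and every interval $J\subset[u-1,u+1]$ of length $|J|$,*
$$\mathbb E_P\big[e^{s_0H}\mathbf 1\{U_P\ge u\}\big]\le C\mu(u),\qquad P\big(U_P\in J,\ |x''|\le1\big)\ge c\,|J|\,\mu(u).$$
*In particular, $F_P\asymp\mu(\ell)$.*

*Proof.* We have $U_P(X)=u_0+B/(1+\beta)+H(X)$, where $B$ is a Gamma variable with shape $r/2$, independent of $X''$. For every real $y$, $\mathbb P(B\ge y)\le C(1+y_+)^{r/2-1}e^{-y}$. Hence
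$$\mathbb P(U_P(X)\ge u\mid X'')\le C\mu(u)\,(1+H)\,e^{(1+\beta)H}.$$
If $r=d$, then $H=0$. Otherwise $\mathbb Ee^{sH}<\infty$ for all $s<1+1/\lambda_{r+1}$, and this bound exceeds $1+\beta$. The first inequality follows.

On $\{|X''|\le1\}$ the variable $H$ is bounded, so the conditional density of $U_P(X)$ is at least $c\mu(u)$ on $[u-1,u+1]$. This gives the second inequality. ∎

**Proposition A.2.** *Every $Q\in\mathcal Q(P)$ satisfies (LS) with constant $\sigma^2$. There are $M$ and $\alpha_0$, depending only on $\Sigma$, such that every $Q\in\mathcal Q(P)$ satisfies (H1) for $\alpha\le\alpha_0$.*

*Proof.* Write the density of $Q$ as $e^{-V}$. The term added to the Gaussian potential in (3.5) is convex, so (LS) holds.

The function $U=U_Q$ is smooth and even, and $\nabla^2U(x)=I-\mathrm{Cov}(Q_x)$, where $Q_x\propto k_xQ$. The potential of $Q_x$ is $(1+\beta)$-strongly convex, so $\mathrm{Cov}(Q_x)\preceq(1+\beta)^{-1}I$. For every unit vector $\omega$ and $s\ge0$, this gives the first of the bounds
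$$\partial_sU(s\omega)\ge\frac{\beta s}{1+\beta},\qquad U(s\omega)\le\frac{s^2+d\sigma^2}2.$$
The second follows from Jensen's inequality.

Let $Z\sim Q$. Given $Z/|Z|=\omega$, the radius $|Z|$ has density proportional to $f(s)=s^{d-1}e^{-V(s\omega)}$. For $s\ge1$, the function $V(\cdot\,\omega)$ increases by at most $C$ on $[s,s+1/s]$, so $\int_s^\infty f\ge cf(s)/s$. The conditional hazard rate of $|Z|$ is thus at most $Cs$.

By the two bounds above, the conditional hazard rate of $U(Z)$ is at most $C$ on $[u_1,\infty)$, where $u_1=(1+d\sigma^2)/2$. Integrating over $\omega$ gives
$$Q(U\ge u)\le e^{C(u'-u)}\,Q(U\ge u')\qquad\text{for }u_1\le u\le u'.$$
For $\ell\ge u_1+1$, this is (H1) at the levels $t=e^{-u}$ with $u\ge u_1$.

For the remaining levels, note that $U(z)\ge c|z|^2$ and $dQ/dP(z)\ge e^{-|z|/\sigma}$. Hence $Q(U\ge u_1)\ge c$, uniformly in $Q$. For $u<u_1$ and $\ell\ge u_1+1$, it follows that
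$$\frac{Q(U\ge u)}{Q(U\ge\ell)}\le Ce^{C(\ell-u_1)}\le e^{M(\ell-u)}$$
when $M$ is large enough. ∎
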